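# A short stability proof for the event-triggered distributed Bayes filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the stability theorem of Battistelli, Chisci, Gao and Selvi for distributed filtering with a Kullback-Leibler transmission test. The theorem concerns a linear time-invariant Gaussian model with positive definite noise covariances. It states that the estimation error is bounded in mean square at every node if the system is collectively observable, the network is strongly connected with positive consensus weights, and the densities standing in for silent neighbors are sufficiently flattened. The proof bounds the filter covariances by a dimension count and then controls the largest normalized error in the network by one scalar recursion. It uses no observability Gramian and no Perron-Frobenius theory. It also removes the assumption that the system matrix is invertible.

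## I. Introduction

In *distributed state estimation*, the nodes of a network track a common state by combining local measurements with messages from their neighbors. One way to do so is consensus on posteriors, in which neighboring densities are fused by a weighted geometric mean [1]. Since messages are costly, *event-triggered* (ET) versions let a node stay silent when its neighbors can predict its density well enough. In [2] this is decided by separate tests on the mean and on the covariance. In [3] it is decided by a single test on the *Kullback-Leibler divergence* (KLD).

The main theorem of [3] asserts mean-square boundedness of the error in the linear-Gaussian case. It is obtained by reducing the KLD test to the tests of [2] and invoking the analysis given there. That analysis builds on [1] and is adapted to a robust filter in [4]. It first bounds the information matrices from above. It then uses this bound and the inverse of the system matrix to unroll the information recursion, until primitivity of the consensus matrix produces an observability Gramian and hence a lower bound. Finally, it studies a Lyapunov function weighted by the Perron vector of the consensus matrix.

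For filters without triggering, covariance bounds have been extended to time-varying systems in [5], [6] and to a detectability condition in [7]. The proofs in [5], [6] again use Gramians and inverse transition matrices.

The purpose of this note is to replace that route with two observations.

- At each node, the directions in which the filter variance stays bounded form a subspace. Counting dimensions shows that this subspace is invariant and is the same at all nodes. Observability then forces it to be the whole space.
- Along each realization, correction and fusion increase the largest normalized error by at most an additive term, while prediction contracts it up to an additive term.

The result is Theorem 1 of [3] under all its hypotheses except invertibility, with the same flattening threshold and any number of consensus steps.

Several ingredients are known, and they are proved again here so that nothing is imported. Proposition 1 condenses the eigenvalue argument of [3, Proposition 1]. The fusion inequality and the contraction under prediction correspond to Lemmas 2 and 1(iii) of [1]. Completing the square along a realization is familiar from set-membership estimation [8]. Row-stochasticity is used in place of a Perron vector in [5], for the mean error. The description of observability by invariant subspaces is classical [9]. To our knowledge, the dimension count of Proposition 2 has not previously been used to bound these covariances.

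Sections II and III specify the filter and its transmission rule. Section IV contains the whole proof, Section V compares it with the earlier one, and Section VI concludes.

## II. Distributed Kalman filtering with consensus on posteriors

Let $\mathcal N$ be a finite set of nodes and $\mathcal S\subseteq\mathcal N$ the set of sensor nodes. Let $\mathcal N_i$ be the set of in-neighbors of node $i$, and put $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. The consensus weights satisfy $\pi_{i,j}>0$ for $j\in\mathcal N_i^+$ and $\sum_{j\in\mathcal N_i^+}\pi_{i,j}=1$.

The state $x_k\in\mathbb R^n$ and the measurements obey

$$x_{k+1}=Ax_k+w_k,\qquad y^i_k=C^ix_k+v^i_k,\quad i\in\mathcal S. \tag{1}$$

The initial state $x_0$ is Gaussian. The noises $w_k$ and $v^i_k$ are white, zero-mean and Gaussian, with covariances $Q>0$ and $R^i>0$, and are independent of each other and of $x_0$. Let $m=\sum_{i\in\mathcal S}\dim y^i_k$. For $i\notin\mathcal S$ we set $C^i=0$, $v_k^i=y_k^i=0$ and $R^i=1$, so that all nodes follow the same equations. A *realization* is any choice of values for $x_0$ and the noise sequences.

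A Gaussian density is represented by its mean $\hat x$ and its information matrix $\Omega$. We write $P=\Omega^{-1}$, with the same indices, and $\|z\|_S=(z^\top Sz)^{1/2}$. Node $i$ starts from a deterministic pair $(\hat x^i_{0|-1},\Omega^i_{0|-1})$ with $\Omega^i_{0|-1}>0$. At each time $k\ge0$ it performs three steps.

**1) Correction.**

$$\begin{aligned}
\Omega^i_{k|k}&=\Omega^i_{k|k-1}+(C^i)^\top(R^i)^{-1}C^i,\\
\Omega^i_{k|k}\hat x^i_{k|k}&=\Omega^i_{k|k-1}\hat x^i_{k|k-1}+(C^i)^\top(R^i)^{-1}y^i_k .
\end{aligned}\tag{2}$$

**2) Consensus.** Set $(\hat x^i_{k,0},\Omega^i_{k,0})=(\hat x^i_{k|k},\Omega^i_{k|k})$. For $\ell=0,\dots,L-1$, where $L\ge1$, compute

$$\Omega^i_{k,\ell+1}=\sum_{j\in\mathcal N_i^+}\pi_{i,j}\,\Omega^{i,j}_{k,\ell},\qquad
\Omega^i_{k,\ell+1}\hat x^i_{k,\ell+1}=\sum_{j\in\mathcal N_i^+}\pi_{i,j}\,\Omega^{i,j}_{k,\ell}\,\hat x^{i,j}_{k,\ell}. \tag{3}$$

Here $(\hat x^{i,j}_{k,\ell},\Omega^{i,j}_{k,\ell})$ is the pair that node $i$ uses for node $j$. It is defined in Section III.

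**3) Prediction.**

$$\hat x^i_{k+1|k}=A\hat x^i_{k,L},\qquad P^i_{k+1|k}=AP^i_{k,L}A^\top+Q. \tag{4}$$

## III. Event-triggered transmission

Node $j$ and its out-neighbors share a Gaussian *reference density* $(\bar x^j_{k,\ell},\bar\Omega^j_{k,\ell})$. It is the density that $j$ last transmitted, propagated to the current time by (4). The reference used before the first transmission may be any nondegenerate Gaussian.

With indices omitted, the KLD between the current density and the reference satisfies

$$2D_{KL}=\|\hat x-\bar x\|^2_{\bar\Omega}+\operatorname{tr}(\bar\Omega\Omega^{-1})-\log\det(\bar\Omega\Omega^{-1})-n. \tag{5}$$

Given a threshold $\tau>0$, node $j$ is *silent* at step $(k,\ell)$ if its KLD is at most $\tau$, and it transmits otherwise. A silent neighbor is represented by its reference density, flattened by a parameter $\delta\ge 0$:

$$(\hat x^{i,j}_{k,\ell},\Omega^{i,j}_{k,\ell})=
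\begin{cases}
(\hat x^j_{k,\ell},\ \Omega^j_{k,\ell}) & \text{if } j=i \text{ or } j \text{ transmits},\\[2pt]
(\bar x^j_{k,\ell},\ \bar\Omega^j_{k,\ell}/(1+\delta)) & \text{otherwise.}
\end{cases}\tag{6}$$

Equations (2)-(6) are Algorithm 2 of [3] in the linear-Gaussian case. By induction, all the information matrices are positive definite. Through the transmission decisions, they depend on the realization.

The function $\varphi(\lambda)=\lambda-1-\log\lambda$ is convex and nonnegative on $(0,\infty)$, vanishes at $1$, and tends to infinity at both ends. Hence $\{\lambda:\varphi(\lambda)\le2\tau\}$ is an interval $[\underline\lambda,\overline\lambda]$ with $0<\underline\lambda<1<\overline\lambda$. The flattening threshold of [3] is

$$\delta^*(\tau)=\overline\lambda-1 .$$

## IV. Stability analysis

Two facts of linear algebra will be used.

**(F1)** If $P>0$ and $S>0$, then $MPM^\top\le S$ is equivalent to $M^\top S^{-1}M\le P^{-1}$. Indeed, both say that $S^{-1/2}MP^{1/2}$ has spectral norm at most one. The case $M=I$ says that inversion reverses the order.

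**(F2)** If $\Omega=\sum_hM_h^\top S_hM_h$ and $\Omega\hat x=\sum_hM_h^\top S_hz_h$, with all $S_h\ge0$, then

$$\|x-\hat x\|^2_\Omega\le\sum_h\|z_h-M_hx\|^2_{S_h}\qquad\text{for every }x.$$

Indeed, the two sides differ by a constant independent of $x$, and the left side vanishes at $x=\hat x$.

The transmission rule enters the analysis only through the following statement.

**Proposition 1.** Let $\delta\ge\delta^*(\tau)$ and $\gamma=\underline\lambda/(1+\delta)\in(0,1)$. For all $i,k,\ell$ and $j\in\mathcal N_i^+$,

$$\gamma\,\Omega^j_{k,\ell}\le\Omega^{i,j}_{k,\ell}\le\Omega^j_{k,\ell},\qquad
\|\hat x^j_{k,\ell}-\hat x^{i,j}_{k,\ell}\|_{\Omega^{i,j}_{k,\ell}}\le\sqrt{2\tau}. \tag{7}$$

*Proof:* Only a silent neighbor needs consideration. Omit the indices, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Omega^{-1/2}\bar\Omega\,\Omega^{-1/2}$. By (5), silence means

$$\|\hat x-\bar x\|^2_{\bar\Omega}+\sum_{h=1}^n\varphi(\lambda_h)\le2\tau .$$

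Every term is nonnegative, so every term is at most $2\tau$. Thus $\|\hat x-\bar x\|^2_{\bar\Omega}\le2\tau$ and $\underline\lambda\,\Omega\le\bar\Omega\le\overline\lambda\,\Omega$. Dividing by $1+\delta\ge\overline\lambda>1$ gives (7). ∎

We keep the labels of [3] for the assumptions. Its assumption A1, that $A$ is invertible, is not needed.

**A2.** The pair $(A,C)$ is observable, where $C=\operatorname{col}(C^i;\ i\in\mathcal S)$.

**A3.** The network is strongly connected.

Let $\underline\pi$ be the smallest weight $\pi_{i,j}$ with $j\in\mathcal N_i^+$, and put $\kappa=1/(\gamma\underline\pi^L)$. In the sum (3), keep only the term $j$ at the first consensus step and only the term $i$ at each later step. By (7), this gives $\Omega^i_{k,L}\ge\gamma\underline\pi^L\,\Omega^j_{k|k}$, that is,

$$P^i_{k,L}\le\kappa P^j_{k|k},\qquad j\in\mathcal N_i^+. \tag{8}$$

**Proposition 2.** Assume A2, A3 and $\delta\ge\delta^*(\tau)$. There is a constant $\bar p$ such that $P^i_{k|k}\le\bar pI$ for all nodes, times and realizations.

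*Proof:* Define

$$W^i=\{u\in\mathbb R^n:\ \sup u^\top P^i_{k|k}u<\infty\},\qquad U^i=(W^i)^\perp,$$

where the supremum is over all times and realizations. The set $W^i$ is a subspace, by the triangle inequality for the norms $\|\cdot\|_{P^i_{k|k}}$.

By (2), $(C^i)^\top(R^i)^{-1}C^i\le\Omega^i_{k|k}$, so (F1) gives $C^iP^i_{k|k}(C^i)^\top\le R^i$. The rows of $C^i$ therefore lie in $W^i$, and

$$C^iU^i=\{0\}. \tag{9}$$

For $j\in\mathcal N_i^+$, equations (2), (4) and (8) give

$$P^i_{k+1|k+1}\le P^i_{k+1|k}\le\kappa AP^j_{k|k}A^\top+Q .$$

Since $P^i_{0|0}$ is deterministic, $A^\top u\in W^j$ implies $u\in W^i$. The condition $A^\top u\in W^j$ means $u\perp AU^j$. Hence $(AU^j)^\perp\subseteq W^i$, or equivalently

$$U^i\subseteq AU^j,\qquad j\in\mathcal N_i^+. \tag{10}$$

Take $j=i$ in (10). A linear map cannot increase dimension, so $AU^i=U^i$ for every $i$. Now (10) reads $U^i\subseteq U^j$ for every in-neighbor $j$ of $i$, and by A3 all the $U^i$ equal one subspace $U$. This subspace is $A$-invariant and, by (9), lies in $\ker C$. By A2, $U=\{0\}$.

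Thus every $W^i$ contains the coordinate vectors. The traces of the matrices $P^i_{k|k}$ are therefore uniformly bounded, which proves the claim. ∎

**Theorem 1.** Consider the model (1) and the filter (2)-(6), with any $L\ge1$, any $\tau>0$ and positive definite initial information matrices. Assume A2, A3 and $\delta\ge\delta^*(\tau)$. Then, for every $i\in\mathcal N$,

$$\sup_{k\ge0}\ \mathbb E\{\|\hat x^i_{k|k}-x_k\|^2\}<\infty .$$

*Proof:* Fix a realization, and follow the largest normalized error

$$r_{k,\ell}=\max_{i\in\mathcal N}\|x_k-\hat x^i_{k,\ell}\|_{\Omega^i_{k,\ell}}$$

through one cycle of the filter.

*Consensus.* By (7) and the triangle inequality, $\|x_k-\hat x^{i,j}_{k,\ell}\|_{\Omega^{i,j}_{k,\ell}}\le r_{k,\ell}+\sqrt{2\tau}$. Applying (F2) to (3) gives

$$\|x_k-\hat x^i_{k,\ell+1}\|^2_{\Omega^i_{k,\ell+1}}\le\sum_{j\in\mathcal N_i^+}\pi_{i,j}\|x_k-\hat x^{i,j}_{k,\ell}\|^2_{\Omega^{i,j}_{k,\ell}}\le\big(r_{k,\ell}+\sqrt{2\tau}\big)^2 .$$

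After $L$ steps,

$$r_{k,L}\le r_{k,0}+L\sqrt{2\tau}. \tag{11}$$

*Prediction.* Choose $b>0$ with $\kappa\bar p\,AA^\top\le bQ$, and put $\rho=\sqrt{b/(1+b)}<1$. These constants do not depend on the realization. By (8) and Proposition 2, $AP^i_{k,L}A^\top\le bQ$. Hence (4) gives

$$P^i_{k+1|k}\ge\rho^{-2}AP^i_{k,L}A^\top,\qquad P^i_{k+1|k}\ge Q .$$

By (F1), $A^\top\Omega^i_{k+1|k}A\le\rho^2\Omega^i_{k,L}$ and $\Omega^i_{k+1|k}\le Q^{-1}$. Since $x_{k+1}-\hat x^i_{k+1|k}=A(x_k-\hat x^i_{k,L})+w_k$, it follows that

$$\|x_{k+1}-\hat x^i_{k+1|k}\|_{\Omega^i_{k+1|k}}\le\rho\,r_{k,L}+\|w_k\|_{Q^{-1}}. \tag{12}$$

*Correction.* Applying (F2) to (2) at time $k+1$, with $x=x_{k+1}$, gives

$$\|x_{k+1}-\hat x^i_{k+1|k+1}\|^2_{\Omega^i_{k+1|k+1}}\le\|x_{k+1}-\hat x^i_{k+1|k}\|^2_{\Omega^i_{k+1|k}}+\|v^i_{k+1}\|^2_{(R^i)^{-1}}. \tag{13}$$

Taking square roots in (13) and inserting (11) and (12), we obtain

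$$r_{k+1,0}\le\rho\,r_{k,0}+L\sqrt{2\tau}+\|w_k\|_{Q^{-1}}+\max_i\|v^i_{k+1}\|_{(R^i)^{-1}}. \tag{14}$$

Now let $s_k=(\mathbb E\{r_{k,0}^2\})^{1/2}$. The initial errors are affine in $x_0$ and the $v_0^i$, so $s_0<\infty$. The last two terms of (14) have second moments $n$ and at most $m$, respectively. Minkowski's inequality gives

$$s_{k+1}\le\rho s_k+d,\qquad d=L\sqrt{2\tau}+\sqrt n+\sqrt m .$$

Finally, $\|\hat x^i_{k|k}-x_k\|^2\le\bar p\,r_{k,0}^2$ by Proposition 2. Therefore

$$\mathbb E\{\|\hat x^i_{k|k}-x_k\|^2\}\le\bar p\Big(\rho^ks_0+\frac d{1-\rho}\Big)^2$$

for all $k$, which proves the theorem. ∎

## V. Comparison with the earlier proof

The table shows what replaces each part of the argument of [1]-[3].

| Earlier proof | Present proof |
|---|---|
| Upper bound on the information matrices | Not needed |
| Lower bound on the predicted information through $A^{-1}$ | Not needed |
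| Unrolled recursion, primitivity and observability Gramian | Dimension count in (10) |
| Lyapunov function weighted by a Perron vector | Maximum over the nodes |
| Noises pulled back through $A^{-1}$ and passed through the fusion step | Noises enter additively in (14) |

The proof also covers the transmission rule of [2]. There a node is silent when $\|\hat x-\bar x\|^2_\Omega\le\alpha$ and $\Omega/(1+\beta)\le\bar\Omega\le(1+\delta)\Omega$. This gives (7) with $\gamma=1/((1+\beta)(1+\delta))$ and with $\alpha$ in place of $2\tau$, and the rest of Section IV is unchanged.

Moreover, (14) holds for every realization. Gaussianity and independence of the actual noises are therefore irrelevant: it suffices that $x_0$ and the noises have uniformly bounded second moments.

The dimension count does not give a numerical value for $\bar p$, whereas the Gramian argument can give one. The theorem of [3] asserts only finiteness, so nothing in its statement is lost.

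## VI. Conclusion

In the linear-Gaussian case, the ET filter of [3] has a mean-square bounded error under collective observability, strong connectivity and the flattening condition $\delta\ge\delta^*(\tau)$, whether or not $A$ is invertible. The proof consists of one invariant subspace argument and one scalar recursion. Two questions are not addressed here: whether observability can be weakened to detectability under this transmission rule, and whether the flattening condition can be relaxed.
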